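# A Direct Proof of the Partitioned Mixed Small Gain–Phase Stability Criterion for Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** As converters take over a growing share of generation, grid operators need stability tests that can be run one device at a time. The partitioned criterion of Cifelli and Anta is such a test: at a given frequency, some converters may meet a gain bound while the others meet a phase bound, the two bounds being tied by a quadratic constraint on the network. Its existing proof turns each hypothesis into a multiplier and then invokes a general separation theorem, which is itself proved by a homotopy. This paper gives a short proof from first principles under the original assumptions, namely stable, proper, real-rational converter and network models, written in a frame that preserves closed-loop stability. If the loop is unstable, the most negative real eigenvalue of the loop matrix over the extended closed right half-plane is at most $-1$. By the maximum modulus principle, it is attained on the imaginary axis or at infinity. Its eigenvector then contradicts each of the three alternatives of the criterion by substitution. The proof needs no construction of multipliers, no continuity of roots and no Nyquist criterion. It also covers quasi-sectorial converter responses, which may be singular.

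## I. Introduction

Power grids now host large numbers of converters with different controllers, whose internal models are seldom available to a single party. This has drawn attention to decentralized stability criteria, in which each converter is compared with limits derived from the network. If such criteria are to serve as connection requirements, their justification should be easy to check in full.

One family of criteria combines gain and phase information. Zhao, Chen and Qiu [2] showed that small-gain and small-phase conditions can be used at different frequencies. Huang et al. [3] derived a decentralized version for multi-converter systems, and Cifelli and Anta [4] widened its scope through a change of frame. In [1, Thm. IV.1], the latter authors added a partitioned alternative, under which grid-following (GFL) units can be certified by their gain and grid-forming (GFM) units by their phase at one and the same frequency. That theorem is the subject of this paper.

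The proof in [1] is a reduction to results of Ringh et al. [5]. Written out along its most direct route, it has four stages:

1. A separating multiplier is produced for each alternative. For the uniform phase condition, this takes an existence result [5, Thm. 12].
2. The signs of the multiplier blocks are used to extend the separation to every loop gain in $[0,1]$.
3. Quadratic separation [6] shows that the return difference is nonsingular on the imaginary axis for all these gains.
4. Starting from a small gain, the zeros of its determinant are followed by continuity as the gain rises to one [5, Prop. 3].

Related frequency-wise criteria have been derived from the Nyquist criterion [7], [8] or from general quadratic constraints [9].

This paper replaces these stages with two short steps. First, the maximum modulus principle shows that an unstable loop has a real eigenvalue $-\lambda\le-1$ at some frequency. Second, the eigenvector is substituted into whichever hypothesis holds at that frequency. Only the scalar rational case of the maximum modulus principle is needed, and its few-line proof is included, so no stability theorem is imported. Finally, the argument applies unchanged to quasi-sectorial responses, which arise for GFM converters at zero frequency [4].

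The criterion is due to [1], and the ingredients used here are classical. The conclusion of the first step is a familiar consequence of the generalized Nyquist criterion. Its derivation below adapts the Banach-algebra argument that a boundary point of a spectrum stays in the spectrum when the algebra is enlarged [10, Ch. 10]. Maximum principles have a long history in feedback analysis; see Boyd and Desoer [11]. In the second step, the phase computation is the standard way to locate the eigenvalues of a product of sectorial matrices (cf. [12]), and the partitioned computation is an instance of the easy direction of quadratic separation [6]. The contribution is the complete and elementary proof obtained by combining them.

## II. Gains, Phases and Feedback Stability

### A. Matrix Gains and Phases

The largest and smallest singular values of a matrix $A$ are written $\overline\sigma(A)$ and $\underline\sigma(A)$. For $\alpha\le\beta$, let

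$$\mathcal S[\alpha,\beta]=\{re^{j\varphi}:\ r>0,\ \alpha\le\varphi\le\beta\}.$$

This sector excludes the origin, and it is closed under addition when $\beta-\alpha<\pi$.

A square matrix $A$ is *sectorial* if its numerical range $\{x^*Ax:\|x\|=1\}$ avoids the origin. Its extreme phases $\underline\phi(A)\le\overline\phi(A)$ are the angles of the two rays that bound this range, and they differ by less than $\pi$. Hence

$$x^*Ax\in\mathcal S[\underline\phi(A),\overline\phi(A)]\quad\text{whenever } Ax\neq0. \tag{1}$$

If the phases are instead defined by a factorization $A=T^*DT$ with $D$ diagonal, (1) follows from $x^*Ax=\sum_k D_{kk}|(Tx)_k|^2$. No other property of phases will be used, and any choice of branch is allowed.

### B. Feedback Stability

All transfer matrices are real-rational. Let $\overline{\mathbb C}_+=\{s:\operatorname{Re}s\ge0\}\cup\{\infty\}$, a compact subset of the Riemann sphere, and put $j\infty=\infty$. A transfer matrix is *stable* if it has no pole in $\overline{\mathbb C}_+$. It is then proper, and it is continuous and bounded on $\overline{\mathbb C}_+$.

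The negative feedback loop $(H_1,H_2)$ is *stable* if its closed-loop matrices

$$S=(I+H_1H_2)^{-1},\qquad SH_1,\qquad H_2S,\qquad H_2SH_1 \tag{2}$$

exist and are stable. By Cramer's rule, this is the case whenever $H_1,H_2$ are stable and $\det(I+H_1H_2)$ has no zero in $\overline{\mathbb C}_+$.

The only analytic tool is the textbook fact that a stable function reaches its peak gain on the frequency axis.

**Proposition II.1 (Maximum modulus).** *If $g$ is a stable scalar function, then $|g(s)|\le\max_{\omega\in[0,\infty]}|g(j\omega)|$ for all $s\in\overline{\mathbb C}_+$.*

*Proof.* See Appendix A. ∎

## III. Model of the Power Grid Interconnection

The model is that of [1]. There are $n$ converters, with block-diagonal admittance $\mathbf Y_C$, attached to a network with reduced admittance $\mathbf Y_{net}$. The multi-converter system is the loop $(\mathbf Y_{net}^{-1},\mathbf Y_C)$. Block-diagonal transfer matrices $\mathcal E,\mathcal C,\mathcal F$, with $\mathcal E$ and $\mathcal F$ invertible, define a change of frame:

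$$\mathbf J=\operatorname{diag}(J_1,\dots,J_n)=(\mathcal E\mathbf Y_C+\mathcal C)\mathcal F,\qquad \mathbf J_{net}=(\mathcal E\mathbf Y_{net}-\mathcal C)\mathcal F. \tag{3}$$

Write $\mathbf H=\mathbf J_{net}^{-1}$. The blocks $J_i$ are $2\times2$ in the $dq$ frame, but any square sizes are allowed. Vectors are split accordingly, as $v=(v_1,\dots,v_n)$.

Both the hypotheses and the proof in [1] concern the loop $(\mathbf H,\mathbf J)$. It is a standing premise there, taken from [4] for well-posed transformations, that the change of frame *preserves stability*: if $(\mathbf H,\mathbf J)$ is stable, so is the multi-converter system. For completeness, the next result verifies this premise under explicit conditions.

**Proposition III.1 (Change of frame).** *Let the loop $(\mathbf H,\mathbf J)$ be stable. If none of $\mathcal E^{\pm1},\mathcal F^{\pm1},\mathcal C$ has a pole at $s\in\overline{\mathbb C}_+$, then no closed-loop matrix of $(\mathbf Y_{net}^{-1},\mathbf Y_C)$ has a pole at $s$.*

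*Proof.* See Appendix B. ∎

Thus stability is preserved when these five matrices are stable. If their only pole in $\overline{\mathbb C}_+$ is at infinity, as can happen with an improper weight, the original loop still has no finite pole with $\operatorname{Re}s\ge0$. Appendix B also shows that the premise cannot simply be dropped.

## IV. Direct Proof of the Partitioned Gain–Phase Criterion

**Theorem IV.1 (Cifelli and Anta [1]).** *Let $J_1,\dots,J_n$ and $\mathbf H$ be stable. Suppose that at every $\omega\in[0,\infty]$, with all matrices evaluated at $j\omega$, at least one of the following conditions holds.*

**1)** *Gain condition:*

$$\overline\sigma(J_i)\,\overline\sigma(\mathbf H)<1\quad\text{for all } i. \tag{4}$$

**2)** *Phase condition: $\mathbf H$ and all $J_i$ are sectorial, and $\alpha=\min_i\underline\phi(J_i)$ and $\beta=\max_i\overline\phi(J_i)$ satisfy*

$$\beta-\alpha<\pi,\qquad \alpha+\underline\phi(\mathbf H)>-\pi,\qquad \beta+\overline\phi(\mathbf H)<\pi. \tag{5}$$

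**3)** *Partitioned condition: there are a partition $\{1,\dots,n\}=\mathcal I_g\cup\mathcal I_\phi$ and numbers $\gamma,\kappa>0$ and $\theta\in\mathbb R$ such that $J_i$ is sectorial for $i\in\mathcal I_\phi$,*

$$\overline\sigma(J_i)<\gamma\quad\text{for } i\in\mathcal I_g, \tag{6a}$$

$$-\frac\pi2-\theta<\underline\phi(J_i)\le\overline\phi(J_i)<\frac\pi2-\theta\quad\text{for } i\in\mathcal I_\phi, \tag{6b}$$

*and, for every complex vector $u$ and $y=\mathbf Hu$,*

$$\sum_{i\in\mathcal I_g}\left(\gamma^{-1}\|u_i\|^2-\gamma\|y_i\|^2\right)+\sum_{i\in\mathcal I_\phi}2\kappa\operatorname{Re}\left(e^{j\theta}y_i^*u_i\right)\ge0. \tag{7}$$

*Then the loop $(\mathbf H,\mathbf J)$ is stable. Consequently, so is the multi-converter system, provided the change of frame preserves stability.*

To match this statement with [1], note that (4) reads $\overline\sigma(J_i)<\underline\sigma(\mathbf J_{net})$, because $\underline\sigma(\mathbf J_{net})=1/\overline\sigma(\mathbf H)$. With the indices in $\mathcal I_g$ listed first, (7) is the network constraint of [1],

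$$\begin{bmatrix}\mathbf H\\ I\end{bmatrix}^*
\begin{bmatrix}-\gamma I&0&0&0\\0&0&0&\kappa e^{j\theta}I\\0&0&\gamma^{-1}I&0\\0&\kappa e^{-j\theta}I&0&0\end{bmatrix}
\begin{bmatrix}\mathbf H\\ I\end{bmatrix}\succeq0,$$

evaluated on $u$. The statement in [1] also asks that the converters in $\mathcal I_g$ be sectorial, which neither proof uses. The partition and the numbers $\gamma,\kappa,\theta$ may depend on $\omega$ in any way.

*Proof.* Suppose that the loop $(\mathbf H,\mathbf J)$ is not stable.

**Step 1: an extreme eigenvalue.** Put

$$d(t,s)=\det\big(tI+\mathbf H(s)\mathbf J(s)\big),\qquad t\ge1,\quad s\in\overline{\mathbb C}_+.$$

Since the loop is not stable, $d$ has a zero with $t=1$. The zero set of $d$ is compact, because it is closed and $t\le\max_{\overline{\mathbb C}_+}\overline\sigma(\mathbf H\mathbf J)$ on it. Choose a zero $(\lambda,s_0)$ with $\lambda$ as large as possible.

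For every $t>\lambda$, the function $1/d(t,\cdot)$ is then stable, so Proposition II.1 gives

$$\min_{\omega\in[0,\infty]}|d(t,j\omega)|\le|d(t,s_0)|. \tag{8}$$

Let $t\downarrow\lambda$. As $d$ is a polynomial in $t$ with bounded coefficients, the convergence is uniform in $s$, and (8) also holds at $t=\lambda$, where its right side is zero. Hence $d(\lambda,j\omega)=0$ for some $\omega\in[0,\infty]$.

Evaluate all matrices at this $j\omega$, and take $v\ne0$ with $\mathbf H\mathbf Jv=-\lambda v$. Setting $u=\mathbf Jv$, we have

$$u_i=J_iv_i,\qquad \mathbf Hu=-\lambda v\neq0,\qquad\lambda\ge1. \tag{9}$$

In particular, some $u_i$ is nonzero.

**Step 2: substitution.** Each of the three conditions is incompatible with (9).

Under condition 1,

$$\lambda\|v\|=\|\mathbf H\mathbf Jv\|\le\overline\sigma(\mathbf H)\max_i\overline\sigma(J_i)\,\|v\|<\|v\|,$$

contrary to $\lambda\ge1$.

Under condition 2, the terms of $v^*u=\sum_iv_i^*J_iv_i$ with $u_i\ne0$ lie in $\mathcal S[\alpha,\beta]$ by (1), and the others vanish. As $\beta-\alpha<\pi$, the sum lies in $\mathcal S[\alpha,\beta]$ too. Also, $u^*\mathbf Hu\in\mathcal S[\underline\phi(\mathbf H),\overline\phi(\mathbf H)]$. By (5), the product of these two numbers is nonzero and has an argument in $(-\pi,\pi)$. This is impossible, since

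$$(v^*u)(u^*\mathbf Hu)=-\lambda|v^*u|^2.$$

Under condition 3, inserting $y=-\lambda v$ in (7) gives

$$\sum_{i\in\mathcal I_g}\left(\gamma\lambda^2\|v_i\|^2-\gamma^{-1}\|J_iv_i\|^2\right)+\sum_{i\in\mathcal I_\phi}2\kappa\lambda\operatorname{Re}\left(e^{j\theta}v_i^*J_iv_i\right)\le0. \tag{10}$$

A term with $u_i=0$ is nonnegative. A term with $u_i\neq0$ is positive: in the first sum by (6a) and $\lambda\ge1$, and in the second by (1) and (6b). Since some $u_i$ is nonzero, (10) is false.

None of the conditions holds at $\omega$, which contradicts the hypothesis. ∎

The saving comes from choosing the eigenvalue first. The hypotheses are then tested on one vector at one frequency, so there is no need to put them in a common multiplier form or to extend a matrix inequality over a range of gains. Likewise, the single inequality (8) takes the place of following the zeros of a determinant, and it needs no separate treatment of multiple zeros or zeros at infinity.

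**Remark 1 (Singular responses).** Sectoriality enters the proof only through (1). The theorem therefore remains true if each matrix required to be sectorial is merely assigned an interval $[\underline\phi,\overline\phi]$ for which (1) holds. This covers the zero matrix. It also covers quasi-sectorial matrices in the sense of [5], that is, $A=U\operatorname{diag}(0,\tilde A)U^*$ with $U$ unitary and $\tilde A$ sectorial, taken with the phases of $\tilde A$. Indeed, if $U^*x=(a,b)$ and $Ax\ne0$, then $b\neq0$ and $x^*Ax=b^*\tilde Ab$.

This case is of practical interest, since the transformed GFM model of [4, eq. (14)] has the form $\operatorname{diag}(0,c)$ at $\omega=0$. The strict converter-side matrix inequality used in [1] fails when such a block belongs to $\mathcal I_\phi$. For the pure phase condition, quasi-sectorial matrices are treated in [5] by means of modified inequalities.

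## V. Study Case

A two-converter example with scalar blocks illustrates Remark 1 and the eigenvector found in Step 1. Let

$$\mathbf H=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},\qquad J_1=-k,\qquad J_2(s)=\frac{4s}{s+1},\qquad \frac23\le k<1.$$

Condition 1 fails at every frequency, since $\overline\sigma(\mathbf H)=3/2$. So does condition 2, since $\mathbf H$ is positive definite and $J_1$ has phase $\pi$.

Now take $\mathcal I_g=\{1\}$, $\mathcal I_\phi=\{2\}$, $\gamma=\kappa=1$ and $\theta=0$. The left side of (7) equals $\frac74|u_2|^2$, and (6a) holds. For $\omega\in(0,\infty]$, the phase of $J_2(j\omega)$ is $\pi/2-\arctan\omega$, so (6b) holds as well. At $\omega=0$, the block $J_2$ vanishes and is not sectorial, but Remark 1 applies. The loop is therefore stable.

This agrees with the direct computation

$$\det(I+\mathbf H\mathbf J)=\frac{(5-4k)s+1-k}{s+1}.$$

At $k=1$, where (6a) first fails, the closed-loop pole reaches the origin. There, (9) holds with $\omega=0$, $\lambda=1$ and $v=(1,1/2)$.

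## VI. Conclusion

This paper gave a self-contained proof of the partitioned gain–phase criterion of [1], for stable real-rational models in a stability-preserving frame. The maximum modulus principle turns instability into an eigenvector at a single frequency, and each alternative of the criterion excludes that eigenvector by a short computation. Since the proof uses only the sector property (1) of matrix phases, it also admits quasi-sectorial responses.

## References

[1] D. Cifelli and A. Anta, "Partitioned mixed small gain–phase decentralized stability criterion for power systems," arXiv:2608.03641, 2026.

[2] D. Zhao, W. Chen, and L. Qiu, "When small gain meets small phase," arXiv:2201.06041, 2022.

[3] L. Huang, D. Wang, X. Wang, H. Xin, P. Ju, K. H. Johansson, and F. Dörfler, "Gain and phase: Decentralized stability conditions for power electronics-dominated power systems," *IEEE Trans. Power Syst.*, 2024; arXiv:2309.08037.

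[4] D. Cifelli and A. Anta, "Decentralized small gain and phase stability conditions for grid-forming converters: Limitations and extensions," arXiv:2510.20544, 2025.

[5] A. Ringh, X. Mao, W. Chen, L. Qiu, and S. Z. Khong, "Gain and phase type multipliers for feedback robustness," arXiv:2203.11837, 2022. Result numbers refer to the version titled "Gain and phase type multipliers for structured feedback robustness."

[6] T. Iwasaki and S. Hara, "Well-posedness of feedback systems: Insights into exact robustness analysis and approximate computations," *IEEE Trans. Autom. Control*, vol. 43, no. 5, pp. 619–630, 1998.

[7] W. M. Griggs, S. S. K. Sajja, B. D. O. Anderson, and R. N. Shorten, "On interconnections of 'mixed' systems using classical stability theory," *Syst. Control Lett.*, vol. 61, no. 5, pp. 676–682, 2012.

[8] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids, Part I," arXiv:2609.07315, 2026.

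[9] X. Liu, L. Huang, H. Chen, and H. Xin, "Scalable small-signal stability assessment of power systems based on frequency-domain quadratic constraints," arXiv:2609.35424, 2026.

[10] W. Rudin, *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.

[11] S. Boyd and C. A. Desoer, "Subharmonic functions and performance bounds on linear time-invariant feedback systems," *IMA J. Math. Control Inform.*, vol. 2, pp. 153–170, 1985.

[12] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, "On the phases of a complex matrix," *Linear Algebra Appl.*, vol. 593, pp. 152–179, 2020.

## Appendix: Proofs of the Propositions

### A. Proof of Proposition II.1

This is the classical argument of d'Alembert and Argand. We may assume that $g$ is not constant. By compactness, $|g|$ attains a positive maximum at some $s_0\in\overline{\mathbb C}_+$. If $s_0$ were finite with $\operatorname{Re}s_0>0$, we could write

$$g(s_0+h)=g(s_0)\big(1+ch^k+O(|h|^{k+1})\big),\qquad c\neq0,\quad k\ge1.$$

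A small $h$ with $ch^k>0$ would then increase $|g|$. So $s_0$ lies on the imaginary axis or at infinity. Since $g$ has real coefficients, $|g(-j\omega)|=|g(j\omega)|$, and the claim follows. ∎

### B. Proof of Proposition III.1

As observed in [4], adding the two equations in (3) gives $\mathbf J+\mathbf J_{net}=\mathcal E(\mathbf Y_C+\mathbf Y_{net})\mathcal F$. Therefore

$$Z:=(\mathbf Y_C+\mathbf Y_{net})^{-1}=\mathcal F(I+\mathbf H\mathbf J)^{-1}\mathbf H\mathcal E,\qquad \mathbf Y_C=\mathcal E^{-1}(\mathbf J\mathcal F^{-1}-\mathcal C).$$

The closed-loop matrices (2) of $(\mathbf Y_{net}^{-1},\mathbf Y_C)$ are

$$I-Z\mathbf Y_C,\qquad Z,\qquad \mathbf Y_C-\mathbf Y_CZ\mathbf Y_C,\qquad \mathbf Y_CZ.$$

If $\mathbf J$ is stable, as it is in Theorem IV.1, then $Z$ and $\mathbf Y_C$ have no pole at $s$, and we are done. In general, put $S=(I+\mathbf H\mathbf J)^{-1}$ and expand, using $S\mathbf H\mathbf J=I-S$ and $\mathbf J-\mathbf JS\mathbf H\mathbf J=\mathbf JS$. Each of the four matrices becomes a sum of products of $\mathcal E^{\pm1},\mathcal F^{\pm1},\mathcal C$ and the stable matrices $S,S\mathbf H,\mathbf JS,\mathbf JS\mathbf H$, so it has no pole at $s$. ∎

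Some restriction on the frame is necessary. In the scalar case, take $\mathcal E=1$, $\mathcal C=0$, $\mathcal F=(1-s)/(1+s)$ and $\mathbf Y_{net}=2\mathbf Y_C=\mathcal F^{-1}$. Then $\mathbf H=1$ and $\mathbf J=1/2$ satisfy condition 1 at every frequency. Yet the third closed-loop matrix of the original system is $\mathcal F^{-1}/3$, which has a pole at $s=1$.
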